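# On the Exact Cost of Visible Breakpoints in Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a breakpoint *blind* if it changes the best arm without changing the distribution of the arm that was best before. We determine the optimal dynamic regret of consistent policies in abruptly changing bandits that have no blind breakpoint. For a fixed finite sequence of stationary instances, and all but a vanishing fraction of the breakpoint positions, it is $(\mathcal C+o(1))\log T$ with an explicit constant $\mathcal C$. The result covers one-parameter exponential families, rewards in $[0,1]$, and integrable rewards when the best arm of each phase stochastically dominates the others. The former best arm is charged the larger of a detection delay and a Lai–Robbins term, and the delay counts twice when the best available distribution gets worse. The constant is attained by a last-block strategy that knows neither the horizon, nor the number of breakpoints, nor the exponential family. For any sequence with $m_t/\log t\to\infty$, it can be run with at most $m_t$ stored rewards at large times $t$, and it then requires phases of length at least $m_T$. Phases of length proportional to $\log T$ do not suffice for any consistent policy.

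## 1. Introduction

A bandit learner chooses one of $K$ arms at each round and sees only the reward of that arm. When the distributions are fixed, the cost of learning is known exactly. The optimal regret is proportional to $\log T$, with a constant identified by Lai and Robbins (1985) and Burnetas and Katehakis (1996).

Subsampling strategies reach this constant in one-parameter exponential families without being told the family (Chan, 2020; Baudry et al., 2020). Baudry, Russac and Cappé (2021) showed that comparing each challenger with the last block of the leader's rewards is enough, and that any storage growing faster than $\log T$ suffices. They also considered environments with $\Gamma$ abrupt changes. There they obtained a regret of order $\sqrt{\Gamma T\log T}$, using a sliding window tuned with $\Gamma$ and $T$.

Square-root rates are standard in that setting (Garivier and Moulines, 2011; Auer et al., 2019; Besson et al., 2022). They cannot be avoided in general, because a neglected arm may become the best while the arm being played stays the same. Many changes are not of this kind. The best arm may deteriorate, all arms may move together, or the noise level may change.

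Logarithmic bounds are known under additional structure: side observations (Yu and Mannor, 2009), simultaneous changes of all arms (Mukherjee and Maillard, 2019), or means that only decrease (Seznec et al., 2020). Komiyama et al. (2024) also dispense with forced exploration under global changes. To our knowledge, none of these works identifies the optimal leading constant in the presence of breakpoints.

**Scope and contributions.** We find this constant for environments without blind breakpoints, in the three reward models of Section 2.

Our first result is a lower bound for a fixed sequence of instances and most breakpoint positions (Theorem 1). One might expect a change to cost the detection delay of Lorden (1971) plus a new Lai–Robbins term. In fact the same pulls can serve both purposes. On the other hand, abandoning an arm whose old distribution would still be the best requires twice Lorden's number of pulls.

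Our second result is an anytime strategy, LB-ELECT, that matches this bound with storage barely above $\log t$ (Theorem 2). Its guarantee holds for any number of breakpoints, provided that the instances come from a finite set, unknown to the learner, and that the phases are much longer than $\log T$. The same implementation is optimal for all one-parameter exponential families.

Finally, neither the absence of blind breakpoints nor the condition on phase lengths can be dropped (Proposition 1).

## 2. Preliminaries

We write $a[f]=\int f\,da$ and use the convention $1/\infty=0$.

**Stationary environments.** A *model* is a set of reward laws with a preorder $\succeq$. We write $r\succ c$ if $r\succeq c$ holds and $c\succeq r$ does not. We consider three models.

- **(D)** All laws on $\mathbb R$ with a finite mean, where $r\succeq c$ means $r((x,\infty))\ge c((x,\infty))$ for all $x$.
- **(E)** One non-degenerate exponential family, with densities $e^{\theta x-\Psi(\theta)}$ and $\theta$ in an open interval, ordered by the mean. This is a submodel of (D).
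- **(B)** All laws on $[0,1]$, ordered by the mean.

An *instance* is a vector $\nu=(\nu_1,\dots,\nu_K)$ with an arm $k^\star$ whose law $\nu_\star$ satisfies $\nu_\star\succ\nu_k$ for all $k\ne k^\star$. The gaps $\Delta_k$ between the means are then positive. Define

$$
\mathcal K(b,c)=\inf\{\mathrm{KL}(b,r):r\succeq c\},\qquad
L(\nu)=\sum_{k\ne k^\star}\frac{\Delta_k}{\mathcal K(\nu_k,\nu_\star)},
$$

where $r$ ranges over the model. If $b\prec c$ belong to one exponential family, then $\mathcal K(b,c)=\mathrm{KL}(b,c)$ in both (E) and (D), by Lemma 1. In that case $L(\nu)$ is the Lai–Robbins constant.

**Abruptly changing environments.** A *scenario* is a sequence of instances $\nu^0,\dots,\nu^\Gamma$ in which consecutive terms differ. A *placement* is a sequence $1=t_0<t_1<\dots<t_\Gamma<t_{\Gamma+1}=T+1$. Phase $\phi$ is $[t_\phi,t_{\phi+1})$, and during it the rewards are drawn independently from $\nu^\phi$. If $N_k^\phi$ counts the pulls of arm $k$ in phase $\phi$, the dynamic regret is

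$$
\mathcal R_T=\sum_{\phi=0}^\Gamma\sum_{k\ne k^\star_\phi}\Delta_k^\phi\,\mathbb E[N_k^\phi].
$$

Breakpoint $\phi$ is *visible* if it changes the law of arm $k^\star_{\phi-1}$ in any way. Otherwise it is *silent* if $k^\star_\phi=k^\star_{\phi-1}$, and *blind* if not. A scenario with no blind breakpoint is *admissible*.

A policy, which may depend on $T$, is *consistent* on a model if, for every admissible scenario and every $\alpha>0$, its regret is $o(T^\alpha)$ uniformly over placements whose phases all have length at least $\sqrt T$. A property holds for *most placements* if the fraction of placements satisfying it tends to one as $T\to\infty$.

## 3. The Cost of a Breakpoint

### 3.1 Lower Bound

For a visible breakpoint, let $\chi_\phi=1$ if $\nu_\star^{\phi-1}\succ\nu_\star^\phi$, and $\chi_\phi=0$ otherwise. In (E) and (B), $\chi_\phi=1$ means that the largest mean has decreased. For $k\ne k^\star_\phi$, set

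$$
n_k^\phi=
\begin{cases}
\max\left\{\dfrac1{\mathcal K(\nu_k^\phi,\nu_\star^\phi)},\ \dfrac{1+\chi_\phi}{\mathrm{KL}(\nu_k^\phi,\nu_k^{\phi-1})}\right\}&\text{if }k=k^\star_{\phi-1},\\[3mm]
\dfrac1{\mathcal K(\nu_k^\phi,\nu_\star^\phi)}&\text{otherwise.}
\end{cases}
$$

The cost of a visible breakpoint is $\mathcal C_\phi=\sum_{k\ne k_\phi^\star}\Delta_k^\phi n_k^\phi$. The cost of a silent one is $\mathcal C_\phi=0$. The constant of an admissible scenario is

$$
\mathcal C=L(\nu^0)+\sum_{\phi=1}^\Gamma\mathcal C_\phi .
$$

**Theorem 1 (Lower bound).** *Consider a policy that is consistent on one of the models (D), (E), (B), and an admissible scenario in that model. For every $\varepsilon>0$ and most placements,*

$$
\mathcal R_T\ge(\mathcal C-\varepsilon)\log T .
$$

**Proof sketch.** Any arm may have become the best at a visible breakpoint, which gives the terms in $1/\mathcal K$. Now let the former best arm move from law $a$ to law $b$. Without any change, a stretch of $n$ rewards that looks like $b$ occurs about $Te^{-n\mathrm{KL}(b,a)}$ times. Reacting to each such stretch costs at least one pull, so the learner needs $n\,\mathrm{KL}(b,a)\ge\log T$.

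If $\chi_\phi=1$, the other arms cannot confirm the change, because they might have moved silently. A mistaken departure can then last for a time of order $T$. This forces $T^2e^{-n\mathrm{KL}(b,a)}\le T^{o(1)}$, hence the factor two. The full proof is in Appendix B.

### 3.2 Role of the Assumptions

**Proposition 1.**

1. *If a scenario has a blind breakpoint, every consistent policy has $\mathcal R_T\ge T^{1-\alpha}$ on it, for every $\alpha\in(0,1)$ and most placements.*
2. *For every $B>0$, there is an admissible two-armed Bernoulli scenario on which every policy consistent on the Bernoulli family has $\mathcal R_T=\Omega(\sqrt T)$, along placements whose phases all have length at least $B\log T$.*

The first statement adapts the argument of Garivier and Moulines (2011). It shows that no scenario can be added to the admissible class while keeping sub-polynomial regret.

## 4. LB-ELECT: Last-Block Elections

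The strategy keeps a *leader* and calibrates its tests on the leader's most recent rewards, as in Baudry et al. (2021). The other arms are *challengers*. Changes are detected by a window-limited CUSUM rule (Page, 1954; Lai, 1998) applied to two adjacent blocks, a layout also used by Cao et al. (2019). Repeatedly challenging a favourite with fresh data goes back to Cover (1968), and Ramdas (2026) builds optimal stationary policies from countable families of bets. The ingredient that produces the constant $\mathcal C$ is the *handover* of Section 4.2.

### 4.1 Parameters and Scores

Fix a storage budget with $m_t/\log t\to\infty$. Reducing it if necessary, assume $m_t\le\sqrt t$ for large $t$. Epoch $i\ge1$ consists of the rounds with $(i-1)^2\le\log t<i^2$. Set

$$
\beta_i=i^2+i,\qquad M_i=q_i^7\beta_i .
$$

The integers $q_i$ tend to infinity and satisfy $2\le q_i\le2+\log i$ and $q_i\le q_{i+1}\le q_i+1$. We let them grow slowly enough that, for large $i$, $200M_i\le m_t$ throughout epoch $i$. A routine of *level* $i$ uses $(q,\beta,M)=(q_i,\beta_i,M_i)$.

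Let $\mathcal F$ be the countable set of positive, continuous, piecewise linear functions that have finitely many rational nodes, take rational values there, and are constant beyond the extreme nodes. For (D) and (E), let $\mathcal G$ consist of the nonincreasing members of $\mathcal F$. For (B), keep only those that are also affine on $[0,1]$. This is the only dependence on the model.

Fix an enumeration of $\mathcal F$. Let $\mathcal F_i$ contain those of the first $q_i$ functions that take values in $[1/q_i,q_i]$, and let $\mathcal G_i=\mathcal G\cap\mathcal F_i$. For a block $R$ of rewards, write $R[f]$ for the average of $f$ over $R$. The *score* of a reward $x$ against the reference $R$ is

$$
s_f^R(x)=\log\frac{f(x)}{R[f]}-\frac1q .
$$

Finally, fix a bounded, strictly increasing function $h$ with $h(x)=x$ on $[0,1]$.

### 4.2 The Algorithm

**Watch step.** Pull the leader once. Its last $M$ rewards form the *last block*, and the $M$ rewards before them form the reference $R$. Raise an *alarm* if, for some $f\in\mathcal F_i$ and $w\le M$, the scores $s_f^R$ of the last $w$ rewards sum to at least $\beta$.

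**Audit of strength $\lambda$.** The reference $R$ consists of the leader's last $M$ rewards. Make $q+1$ *sweeps*, each consisting of one *trial* per challenger. A trial pulls the challenger until, for some $g\in\mathcal G_i$, the scores $s_g^R$ collected in that trial sum to at least $\lambda/q+2\log q$. If $\lambda$ pulls do not suffice in some trial, the audit stops and *fails*. Otherwise it is *passed*.

**Election.** Pull each arm $i$ times, take as leader an arm with the largest sum of $h$, and discard these rewards. Pull the leader $3M$ times, then run an audit of strength $\beta$. If the election was called by an alarm, the former leader is *exempt* from this audit. If that arm also differs from the new leader, the audit is followed by a handover. The election succeeds if the audit and the handover, if any, are passed.

**Handover.** Let $R^-$ be the reference used by the alarm, and $R$ the reference of the new audit. Declare a *drop* if

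$$
R^-[g]\le R[g]+2q^{-2}\ \text{ for all }g\in\mathcal G_i,
\qquad
R^-[g]<R[g]-2q^{-2}\ \text{ for some }g\in\mathcal G_i .
$$

Pull the former leader up to $M$ times. After $n\ge0$ of these pulls, and for $0\le w\le M$, let $Z_1,\dots,Z_{w+n}$ be the last $w$ rewards seen by the alarm, followed by the $n$ new ones. The handover is passed as soon as some $w$, $f\in\mathcal F_i$ and $g\in\mathcal G_i$ satisfy

$$
\min_{0\le v\le w}\Big\{\sum_{j\le v}s_f^{R^-}(Z_j)+\sum_{v<j\le w+n}s_g^R(Z_j)\Big\}\ge\beta
\tag{1}
$$

and, if a drop was declared,

$$
\sum_{j\le w+n}s_f^{R^-}(Z_j)\ge2\beta .
\tag{2}
$$

Otherwise it fails. Condition (1) reuses the rewards that caused the alarm, wherever the change lies among them. Condition (2) pays the factor two of Theorem 1.

A watch step or a periodic audit takes as its level the epoch in which it starts. An election, including its audit and handover, takes the epoch of the preceding round, or level 1 at the start.

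**Algorithm 1: LB-ELECT**

```
repeat                              (each iteration is a "reign")
    hold an election; if it fails, end the reign
    while the reign has not ended
        i ← current epoch;  j ← level of the last audit
        if i > j
            run a periodic audit of strength β_i − β_j
            if it fails
                make M_i watch steps, stopping at any alarm  (grace period)
                end the reign
        else
            make one watch step; on an alarm, end the reign
```

Only the leader's last $3M$ rewards of the current reign are kept, together with the two blocks needed for a handover. If a rule asks for more rewards than are stored, the reign ends without an alarm. This can happen in only finitely many epochs.

### 4.3 Regret Analysis

**Theorem 2 (Regret of LB-ELECT).** *Let $\mathcal V$ be a finite set of instances in (D), (E) or (B). There is a sequence $\varepsilon_T\to0$, depending only on $\mathcal V$ and the parameters of the algorithm, with the following property. For every admissible scenario with instances in $\mathcal V$, and every placement whose phases have length at least $m_T$,*

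$$
\mathcal R_T\le\sum_{\phi=1}^\Gamma\mathcal C_\phi\log t_\phi+\sum_{\phi=0}^\Gamma L(\nu^\phi)\log\frac{t_{\phi+1}}{t_\phi}+(\Gamma+1)\,\varepsilon_T\log T .
$$

**Corollary 1 (Asymptotic optimality).** *LB-ELECT is consistent. For every admissible scenario and every $\varepsilon>0$, it satisfies $|\mathcal R_T/\log T-\mathcal C|\le\varepsilon$ for most placements. If all breakpoints are visible, then $\mathcal R_T\le(\mathcal C+o(1))\log T$ uniformly over placements with phases of length at least $m_T$.*

*Proof.* Consistency follows from $m_T\le\sqrt T$. For most placements, all phases are longer than $T/\log T$. The second sum in Theorem 2 is then $L(\nu^0)\log T+O(\log\log T)$, and Theorem 1 supplies the lower bound. The last claim follows from $L(\nu^\phi)\le\mathcal C_\phi$ at visible breakpoints. ∎

**Proof sketch of Theorem 2.** An optimal leader stays optimal until its own law changes, and such a change raises an alarm. A lasting mistake must therefore come from an audit passed by a suboptimal leader. At level $i$ this has probability at most $(\Gamma+1)i^{O(1)}e^{-\beta_i}$, while the epoch has at most $e^{i^2}$ rounds. The remaining regret comes from one election per visible breakpoint, which gives the first sum, and from the periodic audits, which give the second. Appendix C contains the full proof.

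### 4.4 Storage and Computational Cost

At level $i$, LB-ELECT stores at most $3M_i$ rewards of the leader, $3M_i$ rewards of the former leader, and $O(K+q_i)$ sums and counters. It therefore keeps at most $m_t$ rewards for large $t$. Each round takes a number of operations polynomial in $K$ and $M_i$.

## 5. Examples and Limitations

**The factor two.** Take two unit-variance Gaussian arms with means $(1,0.9)$, and let the first mean fall to $0$. Lorden's delay is $2\log T$. The table gives coefficients of $\log T$ for the pulls of arm 1 after the change.

| New means | $\chi$ | Lai–Robbins term | Delay plus Lai–Robbins | Optimal |
|---|---|---|---|---|
| $(0,\ 0.5)$ | 1 | 8 | 10 | 8 |
| $(0,\ 0.9)$ | 1 | 2.47 | 4.47 | 4 |
| $(0,\ 1.1)$ | 0 | 1.65 | 3.65 | 2 |

In general, the factor two relies on consistency under silent breakpoints. In the middle row only the best arm changes, and the proof then needs only sub-polynomial regret on the initial stationary instance.

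**Changes affecting the variance.** Suppose the arms are Gaussian with a common variance that changes at every breakpoint, as in the last experiment of Baudry et al. (2021), and that each phase has a unique best arm. All breakpoints are then visible, whatever happens to the means. Corollary 1 applies in model (D) and gives logarithmic regret without knowledge of the variances.

**Limitations.** The guarantees are asymptotic, and the parameters were chosen to simplify the proof rather than for moderate horizons. The lower bound concerns a fixed number of breakpoints and most placements. We do not claim that Theorem 2 is tight when some phases are polynomially shorter than $T$. Unlike sliding-window methods, LB-ELECT gives no guarantee under blind breakpoints.

## Organization of the Appendix

Appendix A gives variational formulas for the divergences. Appendix B proves Theorem 1 and Proposition 1. Appendix C proves Theorem 2.

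## A. Variational Formulas

Write $d_f(b,a)=b[\log f]-\log a[f]$.

**Lemma 1.** *The following hold in each model.*

1. *$r\succeq c$ if and only if $r[g]\le c[g]$ for all $g\in\mathcal G$.*
2. *$\mathrm{KL}(b,a)=\sup_{f\in\mathcal F}d_f(b,a)$.*
3. *If $b\prec c$, then $\mathcal K(b,c)=\sup_{g\in\mathcal G}d_g(b,c)$. If $b$ and $c$ belong to one exponential family, this equals $\mathrm{KL}(b,c)$ in (D) and (E).*
4. *If $b\prec c$, $\mathcal K(b,c)<J$ and $a$ is any law, the model contains a law $r\succ c$ with $r\ne a$ and $\mathrm{KL}(b,r)<J$.*
5. *Given finitely many pairs $b\prec c$, a single $g_0\in\mathcal G$ satisfies $d_{g_0}(b,c)>0$ for all of them.*

*Proof.* Item 1 is immediate in (B) and is the usual characterization of stochastic dominance otherwise. Item 2 is the Donsker–Varadhan formula, since $\mathcal F$ is uniformly dense among the positive continuous functions on $[-\infty,\infty]$. Together they give $\mathcal K(b,c)\ge S:=\sup_{g\in\mathcal G}d_g(b,c)$. We prove the reverse inequality and item 4 in each model.

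*Model (D).* The laws on $[-\infty,\infty]$ that dominate $c$ form a convex, weakly compact set. Also, $\mathrm{KL}(b,r)=\sup_f\{b[\log f]+1-r[f]\}$ over positive continuous $f$. This expression is concave in $f$, and affine and continuous in $r$. By Sion's minimax theorem, some $r$ in the set satisfies

$$
\mathrm{KL}(b,r)=\sup_f\Big\{b[\log f]+1-\max_{r'\succeq c}r'[f]\Big\}.
$$

The function $\bar f(x)=\max_{y\ge x}f(y)$ is continuous, nonincreasing and at least $f$. Sending each $x$ to the smallest maximizer transports $c$ to a law $r'\succeq c$ with $r'[f]=c[\bar f]$. Since $1-z\le-\log z$, we obtain $\mathrm{KL}(b,r)\le S$.

Couple $U\sim c$ and $V\sim r$ so that $V\ge U$. Keep $V$ with conditional probability $e^{-\eta(1+|V|)}$, and otherwise replace it by $U+z$, where $z\in\{1,2\}$. The resulting law $r_z$ has a finite mean, satisfies $r_z\succ c$, and obeys

$$
\mathrm{KL}(b,r_z)\le S+\eta\Big(1+\int|x|\,db\Big).
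$$

The laws $r_1$ and $r_2$ have different means, so one of them differs from $a$. Let $\eta\to0$.

*Model (E).* The ratio $\rho=db/dc$ is a decreasing exponential function. Any law $r$ dominating $c$ has $r[\rho]\le1$, so $\mathrm{KL}(b,r)\ge b[\log\rho]=\mathrm{KL}(b,c)$. Thus $\mathcal K(b,c)=\mathrm{KL}(b,c)$ in both (D) and (E). For item 4, increase the parameter of $c$ slightly.

*Model (B).* Let $\mu$ be the mean of $c$. If $\mu=1$, then $S=\infty$, as one sees by letting $g(1)\to0$. If $\mu<1$, Honda and Takemura (2010) prove that

$$
\mathcal K(b,c)=\max_{0\le z\le1/(1-\mu)}\int\log\big(1-z(x-\mu)\big)\,db(x).
$$

By concavity, removing the right endpoint leaves the supremum unchanged. The remaining functions $1-z(x-\mu)$ are positive uniform limits on $[0,1]$ of members of $\mathcal G$, which gives item 3. For item 4, mix a nearly optimal $r$ with a small mass at $1$. Different weights give different laws.

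For item 5, choose for each pair some $g\in\mathcal G$ with $b[g]>c[g]$, and let $g_1$ be the sum of these functions. By item 1, $b[g_1]>c[g_1]$ for every pair. Take $g_0=1+\eta g_1$ with a small rational $\eta>0$. ∎

## B. Proofs of the Lower Bounds

We use the following change of measure, in the style of Lai and Robbins (1985) and Lai (1998).

**Lemma 2.** *Fix $\eta>0$, laws $a,b$ with $\mathrm{KL}(b,a)<\infty$, and $n=O(\log T)$. Let $P,Q$ be two environments, and let $E$ be determined by the history up to a stopping time. Suppose that on $E$ at most $n$ rewards in this history have different laws under $P$ and $Q$, each having law $b$ under $P$ and $a$ under $Q$. Then, uniformly in $P,Q,E$,*

$$
P(E)\le e^{n\mathrm{KL}(b,a)}\,T^\eta\,Q(E)+o(1).
$$

*Proof.* On $E$, the log-likelihood ratio is one of the first $n$ partial sums of variables that are i.i.d. under $P$ with mean $\mathrm{KL}(b,a)$. By the strong law of large numbers, all these sums are at most $n\mathrm{KL}(b,a)+\eta\log T$ with probability tending to one. ∎

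### B.1 Proof of Theorem 1

Let $H=\lceil T/\log T\rceil$. For most placements, all phases have length at least $H$, and we consider only these. In every alternative environment below, consistency bounds the expected number of suboptimal pulls by $T^{o(1)}$, uniformly in the placement.

Fix a small $\eta>0$, a phase $\phi$ that is either the first or begins with a visible breakpoint, and an arm $k\ne k^\star_\phi$. Put $b=\nu_k^\phi$ and $c=\nu_\star^\phi$. Terms with an infinite divergence need no proof.

**The Lai–Robbins term.** Choose $r\succ c$ as in Lemma 1(4), with $r\ne\nu_k^{\phi-1}$ if $\phi\ge1$. Let $Q$ replace $b$ by $r$ in phase $\phi$ and prolong that phase until $T$. Its scenario is admissible.

Put $n=\lfloor(1-2\eta)\log T/\mathrm{KL}(b,r)\rfloor$, and let $E$ be the event that $k$ is pulled at most $n$ times in $[t_\phi,t_{\phi+1})$. Under $Q$ this entails at least $H-n$ suboptimal pulls, so $Q(E)\le T^{-1+o(1)}$. By Lemma 2, $N_k^\phi>n$ with probability tending to one.

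**The detection term.** Now let $k=k^\star_{\phi-1}$ and $a=\nu_k^{\phi-1}$. Fix all breakpoints except $t_\phi$, and let $U$ be the interval of its remaining possible values. Write $P_u$ for the environment with $t_\phi=u$, and $P_0$ for the one in which phase $\phi-1$ lasts until $T$.

Let $F_{u,D}$ be the event that an arm other than $k$ is pulled in $[u,u+D)$, where $D\le H$. Each such pull lies in at most $D$ of these intervals, so

$$
\sum_{u\in U}P_0(F_{u,D})\le D\,T^{o(1)}.
\tag{3}
$$

Take $D=n=\lfloor(1-2\eta)\log T/\mathrm{KL}(b,a)\rfloor$. The event $F_{u,n}$ is decided as soon as another arm is chosen, before its reward is seen. Lemma 2 and (3) therefore give

$$
\sum_{u\in U}P_u(N_k^\phi<n)\le\sum_{u\in U}P_u(F_{u,n})\le T^{1-\eta+o(1)}+o(T)=o(T).
$$

**The factor two.** Suppose also that $a\succ c$, and now put $n=\lfloor(2-4\eta)\log T/\mathrm{KL}(b,a)\rfloor$. Split $U$ into at most $T^\eta+1$ intervals of length at most $\lceil T^{1-\eta}\rceil$.

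For such an interval $V$, with first point $u_0$, define $Q_V$ as follows. It agrees with $P_0$ before $u_0$. From $u_0$ until $T$, arm $k$ keeps the law $a$ and every other arm $j$ has law $\nu_j^\phi$. Since $a\succ c$, arm $k$ remains the best. The change at $u_0$, if there is one, is silent, so the scenario is admissible.

For $u\in V$, define

$$
E_u=\{\text{only }k\text{ is pulled in }[u_0,u)\}\cap\{k\text{ is pulled at most }n\text{ times in }[u,u+H)\}.
$$

On $E_u$, the first pull of another arm from $u_0$ onwards occurs in $[u,u+n]$. Hence an outcome belongs to at most $n+1$ of these events. Each of them entails at least $H-n$ suboptimal pulls under $Q_V$. Therefore

$$
\sum_{u\in V}Q_V(E_u)\le(n+1)\,Q_V\Big(\bigcup_{u\in V}E_u\Big)\le T^{-1+o(1)} .
$$

On $E_u$, the only observed rewards before $u+H$ whose laws differ under $P_u$ and $Q_V$ are those of arm $k$ in $[u,u+H)$. Applying Lemma 2 and summing over the intervals gives

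$$
\sum_{u\in U}P_u(E_u)\le(T^\eta+1)\,T^{2-3\eta}\,T^{-1+o(1)}+o(T)=o(T).
$$

The probability of pulling another arm in $[u_0,u)$ is the same under $P_u$ and $P_0$. As in (3), these probabilities sum over $u\in U$ to at most $T^{1-\eta+o(1)}$. Thus $\sum_{u\in U}P_u(N_k^\phi\le n)=o(T)$.

**Conclusion.** These estimates are uniform in the other breakpoints. Summing over their positions gives $o(T^\Gamma)$, whereas there are $\binom{T-1}{\Gamma}$ placements. By Markov's inequality, for most placements, each lower bound on $N_k^\phi$ holds with probability $1-o(1)$. Multiply by the gaps and sum over the finitely many pairs $(\phi,k)$. Then take $\eta$ small and $\mathrm{KL}(b,r)$ close to $\mathcal K(b,c)$. ∎

### B.2 Proof of Proposition 1

For item 1, let $\phi$ be the first blind breakpoint, and use the notation above with $k=k^\star_{\phi-1}$ and $D=\lceil T^{1-\alpha/2}\rceil$. Arm $k$ keeps its law, so $P_u(F_{u,D})=P_0(F_{u,D})$. By (3), this probability tends to zero for most placements. Outside $F_{u,D}$, the policy makes $D$ suboptimal pulls.

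For item 2, choose Bernoulli laws $d\prec b\prec a\prec c$ with $B\,\mathrm{KL}(b,a)<1/4$. In the scenario $(a,d),(b,d),(a,c)$, both breakpoints are visible. Place them at $u$ and $u+\lceil B\log T\rceil$, with $u\in[T/3,2T/3]$, and take $k=1$ and $D=\lceil\sqrt T\rceil$. Comparing with the stationary instance $(a,d)$, Lemma 2 and (3) give

$$
\sum_uP_u(F_{u,D})\le T^{3/4+\eta+o(1)}+o(T)=o(T)
$$

for $\eta<1/4$. Hence, for some $u$, arm 1 is pulled throughout $[u,u+D)$ with probability $1-o(1)$. It is suboptimal in all but $O(\log T)$ of these rounds. ∎

## C. Analysis of LB-ELECT

### C.1 Notation and Concentration

Fix $\varepsilon>0$ and prolong the last phase beyond $T$. We only consider levels up to one more than the epoch of $T$. Constants may depend on $\mathcal V$, $\varepsilon$ and the parameters of the algorithm, but never on $T$, $\Gamma$ or the placement.

All statements concern levels $i\ge i_0$, for a sufficiently large constant $i_0$. Earlier levels contribute $O(1)$ to the regret. A quantity is *negligible* if it is $O(i^{-p})$ for every $p$. An interval *contains a breakpoint* if it meets two phases.

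We have $M_i=i^{O(1)}$ and $M_{i+1}/M_i\to1$. The definitions give the following facts.

- Every phase has at least $100M$ rounds.
- An election lasts at most $5M$ rounds, and $2M$ consecutive stored rewards of a leader span at most $5M$ rounds.
- Epoch $i$ has at most one periodic audit. It starts within $6M$ rounds of the beginning of the epoch and follows a passed audit of level $i-1$. Its strength is $2i$, and it lasts at most $2K(q+1)i$ rounds.

By Lemma 1, for the finitely many pairs $b\ne a$ and $b\prec c$ of laws occurring in $\mathcal V$, we can fix $f_{b,a}\in\mathcal F$, $g_{b,c}\in\mathcal G$ and positive numbers $I_{b,a}$, $J_{b,c}$ such that

$$
d_{f_{b,a}}(b,a)>I_{b,a},\qquad\frac1{I_{b,a}}\le\frac1{\mathrm{KL}(b,a)}+\varepsilon,
$$

$$
d_{g_{b,c}}(b,c)>J_{b,c},\qquad\frac1{J_{b,c}}\le\frac1{\mathcal K(b,c)}+\varepsilon .
$$

Also fix $g_0\in\mathcal G$ and $\kappa>0$ with $d_{g_0}(b,c)\ge\kappa$ for all these pairs $b\prec c$. All the chosen functions belong to $\mathcal F_i$.

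**Accurate blocks.** A block is *pure* if all its rewards were drawn from one law. It is *accurate for $c$* if $|R[\psi]-c[\psi]|\le q^{-2}$ for all $\psi\in\{f,\log f:f\in\mathcal F_i\}$. Since $f\ge1/q$, accuracy implies

$$
\log\frac{f(x)}{c[f]}-\frac2q\le s_f^R(x)\le\log\frac{f(x)}{c[f]} .
\tag{4}
$$

If $R^-$ and $R$ are accurate for laws $a$ and $c$ occurring in $\mathcal V$, then

$$
\text{a drop is declared if and only if }a\succ c.
\tag{5}
$$

This follows from Lemma 1(1). Each difference $a[g]-c[g]$ is estimated within $2q^{-2}$, and any fixed nonzero difference eventually exceeds $4q^{-2}$ in absolute value.

Let $G_i$ be the event that every pure block of $M_i$ consecutive rewards of one arm, starting before round $2e^{i^2}$, is accurate for its law. Each $\psi$ ranges over an interval of length at most $q$. The Azuma–Hoeffding inequality and a union bound give

$$
\mathbb P(G_i^c)\le8Kq\,e^{i^2}e^{-2q\beta}\le e^{-3\beta}.
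\tag{6}
$$

**Deviation events.** Fix a round $t$, an arm $k$, integers $0\le v\le w\le M$, and $f,g\in\mathcal F_i$. Select the first $w$ pulls of $k$ from round $t$ onwards, and then its pulls in the next handover. This selection is predictable.

Give a selected reward $Z$, drawn from a law $r$, the factor $f(Z)/r[f]$ if it is among the first $v$, and $g(Z)/r[g]$ otherwise. The running product is a nonnegative martingale with mean one. Let $\mathrm{Dev}(t,x)$ be the event that it reaches $e^x$ for some $(k,v,w,f,g)$. Ville's inequality gives

$$
\mathbb P(\mathrm{Dev}(t,x))\le i^{O(1)}e^{-x}.
\tag{7}
$$

An alarm is *false* if its two blocks were drawn from a single law. On $G_i$, a false alarm implies $\mathrm{Dev}(t,\beta)$ by (4), where $t$ is the first round of the window that triggered it. Different alarms have different $t$. Hence

$$
\mathbb E[\text{number of false alarms in epoch }i]\le i^{O(1)}e^{-i}.
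\tag{8}
$$

### C.2 Audits and Elections

**Lemma 3.** *Consider an audit of strength $\lambda\in\{2i,\beta\}$ whose reference is accurate for a law $c$. Condition on the history at its start.*

1. *The probability that it is passed, while throughout the audit the leader has law $c$ and the best arm is a non-exempt challenger, is at most $e^{-\lambda}$.*
2. *The probability that it fails, while throughout the audit the leader is optimal with law $c$, is negligible.*
3. *The probability that it contains no breakpoint, the leader is optimal with law $c$, and some challenger with law $b$ is pulled more than $\lambda/J_{b,c}$ times, is negligible.*

*Proof.* For item 1, consider a sweep at whose start the best arm is a non-exempt challenger with law $r\succ c$. By (4) and Lemma 1(1), $r[\exp s_g^R]\le1$ for every $g\in\mathcal G_i$. Apply Ville's inequality to the trial of this arm, with a union bound over $g$. The conditional probability that the sweep is completed without a breakpoint is at most $e^{-\lambda/q}/q$. At most one of the $q+1$ sweeps contains a breakpoint, so the probability in item 1 is at most $(q+1)q^{-q}e^{-\lambda}\le e^{-\lambda}$.

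For item 2, the scores $s_{g_0}^R$ of any challenger have bounded range and conditional mean at least $\kappa-2/q$, even if its law changes. The threshold of a trial is $o(\lambda)$. By the Azuma–Hoeffding inequality, each trial fails with probability $e^{-\Omega(\lambda)}$.

For item 3, use $g_{b,c}$. After $\lfloor\lambda/((q+1)J_{b,c})\rfloor$ pulls, the expected sum of scores exceeds the threshold by $\Omega(\lambda/q)$. A trial lasts longer with probability $e^{-\Omega(\lambda/q)}$. This is negligible because $\lambda/q\ge2i/(2+\log i)$. ∎

**Lemma 4.** *Condition on any history at the start of an election. Except with negligible probability, either the election contains a breakpoint, or it selects the best arm, succeeds, and pulls each challenger at most $\beta/J_{b,c}$ times in its audit. Here $b$ and $c$ are the laws of the challenger and of the best arm.*

*Proof.* We may suppose that the current phase continues throughout the election. Since $b\prec c$ implies $b[h]<c[h]$, a wrong arm is selected with probability $e^{-\Omega(i)}$. The new reference is inaccurate with negligible probability. Lemma 3 then handles the audit.

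For the handover, take $w=0$, $n=M$ and $f=g=g_0$. Except with negligible probability, the sum in (1) is at least $M\kappa/2\ge\beta$. If a drop is declared, its definition gives $s_{g_0}^{R^-}\ge s_{g_0}^R-2/q$. The sum in (2) is then at least $M(\kappa/2-2/q)\ge2\beta$. ∎

Let $\Gamma_i$ be the number of breakpoints before round $2e^{i^2}$, and let $e_i$ be the expected number of elections of level $i$. Each of these elections follows a reign that ends in epoch $i$. At most $\Gamma_i$ such reigns contain a breakpoint. The others end with a false alarm, with the single grace period of the epoch, or with a failed election containing no breakpoint. At most one of these failed elections has level $i-1$. By (8) and Lemma 4, $e_i\le\Gamma_i+3+e_i/2$, so

$$
e_i\le2(\Gamma_i+3).
\tag{9}
$$

### C.3 Upper Bounding the Probability of a Wrong Leader

From now on, the audit of an election includes its handover, if any. An audit is *misleading* if three conditions hold:

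- it is passed;
- the leader is suboptimal throughout it;
- the leader's law is constant from the first pull of the reference to the end of the audit.

Let $B_i$ be the event that some audit of level $i$ is misleading.

**Lemma 5.** *Suppose $G_{i-1}\cap G_i$ holds. Let a watch step or a periodic audit start at a round $t$ of epoch $i$. Suppose that the leader is suboptimal at $t$, and that its law has been constant from its $M_i$-th last pull before $t$ up to $t$. Then the last passed audit of the reign is misleading.*

*Proof.* That audit has level $i-1$ or $i$. Suppose that the leader's law changes from $a$ to $b$ between the first pull of its reference and $t$. Count the leader's pulls since this change.

At the end of the audit, the count is smaller than the block length. Each later watch step increases it by at most one, and it reaches $M_i$ before $t$. The block length is nondecreasing and at most $M_i$. Hence, at some watch step before $t$, the count equals the block length $M$.

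The two blocks of that step span at most one breakpoint, so they are pure with laws $a$ and $b$. By accuracy and (4), the scores of the last block for $f_{b,a}$ sum to at least $M(I_{b,a}-3/q)\ge\beta$. An alarm would have ended the reign, a contradiction.

The leader's law is therefore constant up to $t$. If the leader had been optimal at some round of the audit, it could only have lost optimality through a blind breakpoint. ∎

**Lemma 6.** *We have $\mathbb P(B_i)\le(\Gamma_i+1)\,i^{O(1)}e^{-\beta_i}$. In particular, $\mathbb P(B_i)$ is negligible, and $\sum_ie^{i^2}\mathbb P(B_i)=O(\Gamma+1)$.*

*Proof.* By (6), it suffices to bound $\mathbb P(B_i\cap G_{i-1}\cap G_i)$. We distinguish three kinds of misleading audit.

*Periodic audits.* By Lemma 5, the preceding audit was misleading. This fact and the accuracy of the new reference are determined when the periodic audit starts. By Lemma 3(1), the contribution is at most $e^{-2i}\,\mathbb P(B_{i-1})$.

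*Elections in whose audit no exempt arm is ever optimal.* By Lemma 3(1) and (9), the contribution is at most $2(\Gamma_i+3)e^{-\beta}$.

*Elections in whose audit the exempt arm $k$ is optimal at some round.* A handover has then been passed. Let $c$ be the new leader's law. The interval from the first pull of $R^-$ to the end of the election has length at most $10M$, so it contains at most one breakpoint. There are three cases.

(a) It contains none. Arm $k$ has a constant law $a\succ c$, and a drop is declared by (5). Then (2) and (4) imply $\mathrm{Dev}(t,2\beta)$ for some $t\le2e^{i^2}$. By (7), this has probability at most $i^{O(1)}e^{i^2-2\beta}\le i^{O(1)}e^{-\beta}$.

(b) The new phase starts after the alarm. The alarm is then false, so $\mathrm{Dev}(t,\beta)$ holds for some $t$ within $10M$ rounds of a breakpoint.

(c) The new phase starts no later than the alarm. The election lies in this phase, where arm $k$ has a law $r\succ c$. Take $(w,f,g)$ satisfying (1), and let $v$ count those of $Z_1,\dots,Z_w$ that were drawn before the breakpoint.

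If $v\ge1$, the block $R^-$ is pure and has the same law $a$ as these $v$ rewards. Their scores are therefore at most $\log(f(Z_j)/a[f])$. For $j>v$, (4) and $r[g]\le c[g]$ give $s_g^R(Z_j)\le\log(g(Z_j)/r[g])$. So (1) again implies $\mathrm{Dev}(t,\beta)$ for some $t$ within $10M$ rounds of a breakpoint.

By (7), cases (b) and (c) contribute at most $\Gamma_i\,i^{O(1)}e^{-\beta}$. Since $\beta_i-\beta_{i-1}=2i$, we obtain

$$
e^{\beta_i}\mathbb P(B_i)\le e^{\beta_{i-1}}\mathbb P(B_{i-1})+(\Gamma_i+1)\,i^{O(1)}.
$$

Summing from $i_0$ proves the bound. The two consequences follow from $\Gamma_i\le\min(\Gamma,2e^{i^2})$ and $\beta_i=i^2+i$. ∎

### C.4 Accidents

An *accident* is one of the following:

- a false alarm;
- the failure of an election that contains no breakpoint;
- the failure of a periodic audit when the leader's law has been constant since the first pull of its reference.

If a reign ends with no breakpoint in the preceding $10M$ rounds, an accident occurred at its end or just before its grace period.

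**Lemma 7.** *The expected number of accidents in epoch $i$ is at most $\Gamma+1$ times a negligible quantity. The probability of an accident in a given interval of $40M_i$ rounds meeting epoch $i$ is negligible.*

*Proof.* False alarms are covered by (8). For failed elections, combine Lemma 4 with (9) for the first claim, and with a union bound over the possible starting rounds for the second.

For the periodic audit, work on $G_{i-1}\cap G_i$. If the leader is optimal at its start, it stays optimal because its law is constant, and Lemma 3(2) applies. Otherwise $B_{i-1}$ holds by Lemma 5, and Lemma 6 applies. ∎

### C.5 Regret Near a Breakpoint

For $t_\phi$ in epoch $i$, let $W_\phi=[t_\phi,t_\phi+20M_i)$. Let $\Delta_{\max}$ be the largest gap in $\mathcal V$.

**Lemma 8.** *The expected regret in $W_\phi$, excluding periodic audits, is at most $(\mathcal C_\phi+2K\Delta_{\max}\varepsilon)\beta_i+O(i)$.*

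*Proof.* Since $W_\phi$ has length $i^{O(1)}$, events of negligible probability contribute $O(1)$. By (6) and Lemmas 4, 6 and 7, we may assume the following:

- $G_{i-1}$, $G_i$ and $G_{i+1}$ hold;
- no audit of level $i-2$, $i-1$ or $i$ is misleading;
- no accident occurs in $[t_\phi-20M_i,\,t_\phi+20M_i)$;
- every election starting in $W_\phi$ satisfies the conclusion of Lemma 4.

No reign ends in $[t_\phi-18M_i,t_\phi)$, because the previous breakpoint is too far back and there is no accident. The current reign has therefore completed its election, and it makes a watch step in $[t_\phi-2M_i,t_\phi)$. By Lemma 5, its leader is $k=k^\star_{\phi-1}$.

If the breakpoint is silent, this leader stays optimal and keeps its law. An alarm or a failed audit in $W_\phi$ would be an accident. No regret is then incurred outside periodic audits.

Suppose the breakpoint is visible. Write $a=\nu_k^{\phi-1}$, $b=\nu_k^\phi$, $c=\nu_\star^\phi$, and set

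$$
n^\ast=\Big\lceil\beta_i\max\Big\{\frac{1+\chi_\phi}{I_{b,a}},\ \frac1{J_{b,c}}\Big\}\Big\rceil .
$$

If $k$ stays optimal, omit everything involving $J_{b,c}$ and $g_{b,c}$.

The rewards of $k$ collected in watch steps and handovers of phase $\phi$ are selected predictably. They are therefore the first terms of an i.i.d. sequence $Z_1,Z_2,\dots$ with law $b$. By Hoeffding's inequality, we may also assume that the partial sums of $\log f_{b,a}(Z_j)$ and $\log g_{b,c}(Z_j)$, up to index $n^\ast=O(i^2)$, stay within $i^{3/2}$ of their means.

*Detection.* Let $w^\ast=\lceil\beta_i/I_{b,a}\rceil$, so that $w^\ast\le n^\ast<M_i$. During the first $w^\ast$ watch steps of phase $\phi$, the reference is pure with law $a$. Since $d_{f_{b,a}}(b,a)>I_{b,a}$, (4) shows that the scores of $Z_1,\dots,Z_{w^\ast}$ would sum to at least $\beta_{i+1}$.

A grace period cannot run out before this step. Indeed, it would have begun before $t_\phi$, following an accident. Hence an alarm is raised after $w\le w^\ast$ watch steps.

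*Election.* The ensuing election lies in $W_\phi$. It selects $k^\star_\phi$ and succeeds. Apart from $O(i)$ initial pulls, each suboptimal arm $j\ne k$ is pulled at most $\beta_{i+1}/J_{\nu_j^\phi,c}$ times.

*Handover.* If $k\ne k^\star_\phi$, the references $R^-$ and $R$ are pure with laws $a$ and $c$. By (5), a drop is declared exactly when $\chi_\phi=1$. Take the above $w$, with $n=n^\ast-w$, $f=f_{b,a}$ and $g=g_{b,c}$. For every $v\le w$, the sum in (1) is at least

$$
n^\ast\min\{d_f(b,a),\,d_g(b,c)\}-o(\beta_i)\ge\beta_{i+1}.
$$

If $\chi_\phi=1$, the sum in (2) is at least $n^\ast d_f(b,a)-o(\beta_i)\ge2\beta_{i+1}$. Thus detection and handover together use at most $n^\ast$ pulls of $k$.

The new reign has an optimal leader and, in the absence of accidents, lasts through $W_\phi$. Multiplying these counts by the gaps proves the lemma. ∎

### C.6 Summary: Proof of Theorem 2

We split the rounds into four groups.

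**The windows $W_\phi$, outside periodic audits.** If $t_\phi$ lies in epoch $i$, then $\beta_i\le\log t_\phi+O(\sqrt{\log T})$. By Lemma 8, these rounds contribute at most

$$
\sum_{\phi=1}^\Gamma\mathcal C_\phi\log t_\phi+\Gamma\Big(2K\Delta_{\max}\varepsilon\log T+O(\sqrt{\log T})\Big).
$$

**Watch steps outside the windows.** The leader's law has been constant over its last $M_i$ pulls. If the leader is suboptimal and $G_{i-1}\cap G_i$ holds, Lemma 5 gives $B_i$, or $B_{i-1}$ during the grace period. The expected number of such steps is at most

$$
\sum_i\Big[e^{i^2}\big(\mathbb P(B_i)+\mathbb P(G_{i-1}^c)+\mathbb P(G_i^c)\big)+M_i\,\mathbb P(B_{i-1})\Big]=O(\Gamma+1).
$$

**Election rounds outside the windows.** An election called within $10M$ rounds after a breakpoint lies in the corresponding window. Every other election, apart from the first, is caused by an accident. Elections last at most $5M_i$ rounds, so Lemma 7 bounds this contribution by $O(\Gamma+1)$.

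**Periodic audits.** At most $\Gamma$ epochs begin within $10M_i$ rounds of a breakpoint. Each of their periodic audits costs $O(q_i\,i)=o(\log T)$.

In any other epoch, the audit and its reference lie in the phase $\phi$ in which the epoch begins. By Lemmas 5 and 6, its leader is optimal except with negligible probability. By Lemma 3(3), its expected cost is at most $2i\,(L(\nu^\phi)+K\Delta_{\max}\varepsilon)$, plus a negligible term.

The sum of $2i$ over the epochs that begin in phase $\phi$ is at most $\log(t_{\phi+1}/t_\phi)+O(\sqrt{\log T})$. Periodic audits therefore contribute at most

$$
\sum_{\phi=0}^\Gamma L(\nu^\phi)\log\frac{t_{\phi+1}}{t_\phi}+K\Delta_{\max}\varepsilon\log T+(\Gamma+1)\,o(\log T).
$$

Adding the four contributions gives the two sums of Theorem 2, with a remainder of at most $(\Gamma+1)(2K\Delta_{\max}\varepsilon+o(1))\log T$. This bound is uniform in the scenario and the placement, and $\varepsilon>0$ was arbitrary. ∎
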